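# POLYNOMIAL WIDTH LOWER BOUNDS FOR STABLE μP TRAINING OF TWO-LAYER LINEAR NETWORKS, WITH APPLICATIONS TO DOMAIN REWEIGHTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent nonasymptotic theory of μP shows that an unstable step size can amplify finite-width error exponentially in the number of steps $T$, while one stable example has no dependence on $T$. We determine how much dependence remains under stable training of two-layer linear networks. Here *stable* means that the objective is convex in the predictor, the step size is small, and the infinite-width predictor stays bounded in Frobenius norm. The worst case is polynomial.

Our main result is a KL-regularized domain reweighting problem with $O(\log\log T)$ inputs and outputs and an inverse temperature polynomial in $T$. After $T$ stable steps, the infinite-width network predicts $o(1)$ at a rare training input. At every width between $\log T$ and $T^c$, the same prediction is bounded away from zero and its sign is asymptotically a fair coin. Conversely, stable training amplifies the $m^{-1/2}$ error by at most $T^{O(1)}$, and by $T^{o(1)}$ if the number of outputs is fixed. In fixed dimension a time-uniform bound holds. Its constant is doubly exponential in a power of the dimension, and doubly exponential growth is necessary.

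## 1 INTRODUCTION

Maximal Update Parameterization (μP) gives networks of all widths a common feature-learning limit (Yang & Hu, 2021). This supports the use of small proxies for expensive decisions, such as choosing domain weights (Xie et al., 2023). To size a proxy, one needs to know how long a network of width $m$ follows the limit.

Anonymous (2027), which we call the source paper, proves $\widetilde O(m^{-1/2})$ error bounds at each fixed horizon and applies them to KL-regularized domain reweighting. For two-layer linear networks it gives three results on the horizon:

- A bounded reference trajectory gives an upper bound exponential in $T$ (Appendix I).
- An unstable step size forces the factor $3^T$ (Theorem 4.3).
- One cross-entropy problem, with all inputs on a line, has a time-uniform bound (Theorem 4.4).

Extending the last result is left open. The contrast between the two examples suggests that stability might remove the horizon from the bound. For a convex model trained directly this is true, because small gradient steps never increase the distance between two runs.

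We show that it is false for a two-layer linear μP network. Our contributions are as follows.

- **A stable counterexample.** We construct a stable, multi-output reweighting problem, close to the minimax regime, on which width $T^c$ does not suffice for $T$ steps (Theorem 4.1). The initialization is the standard Gaussian one, and the dimension is only $O(\log\log T)$.
- **Upper bounds of the same form.** For every stable problem, the amplification is at most polynomial in $T$. It is subpolynomial for a fixed number of outputs, which covers the source paper's two-layer linear model. It is bounded in fixed dimension (Theorem 4.2).
- **Consequences for proxies.** We obtain long-horizon guarantees for domain weights under stable training, and a separation between proxy and target predictions (Section 6).

## 2 Related Work

**Finite-Width Error at Long Horizons.** Chizat et al. (2024) give quantitative width limits for deep linear networks. Glasgow & Bruna (2026) obtain time-uniform bounds for shallow networks whose limiting loss decays faster than $t^{-2}$. The closest lower bounds are those of Wang & Yang (2027). They show that slower decay can force superpolynomial width, using a designed activation and initial law, or tanh with a tuned three-atom law. Our example designs only the data and hyperparameters, and it lies in a class where superpolynomial amplification is impossible. Our Lemma B.2 follows the principle of these last two papers, that error growth is controlled by the accumulated residual.

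**Geometry of Factorized Models.** We use the balancedness law of Du et al. (2018) and the covariance recursion of the source paper; see also Zhang & Peyré (2026). Li et al. (2022) identify commutativity as the condition under which a reparameterized gradient flow is a mirror flow. Our construction exploits its failure. Vansover-Hager et al. (2026) show that mirror descent can be exponentially sensitive to initialization, for other geometries.

**Length of Descent Paths.** Convex descent curves have finite length in finite dimension (Manselli & Pucci, 1991; Gupta et al., 2021), but need not converge strongly in Hilbert space (Baillon, 1978). Lemma C.3 adapts the mean-width argument and its relaxation by Daniilidis et al. (2019). Realizing a prescribed curve as a convex gradient orbit is an idea of Durand-Cartagena & Lemenant (2019). We reduce dimension with the random features of Rahimi & Recht (2007).

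## 3 Preliminaries and Notations

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\mathbf e_j$ for basis vectors. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Computation Model.** The network has $d$ inputs, $k$ outputs and width $m$. Put $n=k+d$. It computes
$$g_t^{(m)}(\xi)=W_t\xi,\qquad W_t=m^{-1}V_t^\top U_t,$$
where $V_0\in\mathbb R^{m\times k}$ and $U_0\in\mathbb R^{m\times d}$ have independent $N(0,1)$ entries. For an objective $\mathcal R(W)$, gradient descent under μP is
$$V_{t+1}=V_t+U_tF_t^\top,\qquad U_{t+1}=U_t+V_tF_t,\qquad F_t=-\eta\nabla\mathcal R(W_t).$$
The covariance $\Sigma_t=m^{-1}[V_t\ U_t]^\top[V_t\ U_t]$ satisfies
$$\Sigma_t=\begin{pmatrix}P_t&W_t\\W_t^\top&Q_t\end{pmatrix},\qquad \Sigma_{t+1}=(I+\hat F_t)\Sigma_t(I+\hat F_t),\qquad \hat F:=\begin{pmatrix}0&F\\F^\top&0\end{pmatrix}.\tag{1}$$
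The infinite-width limit, written with bars, is the solution with $\bar\Sigma_0=I$.

**Domain Reweighting.** Let $\ell_i(W)$ be the mean of $|W\xi-y|^2$ over domain $i$, for $1\le i\le K$. As in Algorithm 1 of the source paper, the objective and the domain weights are
$$\mathcal R(W)=\frac1\lambda\log\Big(\frac1K\sum_{i}e^{\lambda\ell_i(W)}\Big),\qquad \pi_i(W)\propto e^{\lambda\ell_i(W)}.\tag{2}$$

**Definition 3.1** (Stable training). For $B\ge1$, the pair $(\mathcal R,\eta)$ is *$(B,T)$-stable* if:

1. $\mathcal R$ is convex and $C^2$;
2. $|\bar W_t|\le B$ for all $t\le T$;
3. on $\{|W|\le B+2\}$, both $\eta|\nabla\mathcal R|$ and $\eta\|\nabla^2\mathcal R\|$ are at most $1/(100B)$.

For (2) with inputs and labels of norm at most one, condition 1 always holds. Condition 3 holds if $\eta\le c/(B^3(1+\lambda))$.

## 4 Theoretical Results for Stable μP Training

**Theorem 4.1** (Stable training can require polynomial width). *There are absolute constants $B,C,c>0$ such that, for every sufficiently large $T$, there are a reweighting problem (2) and a step size with the following properties.*

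1. *The problem is $(B,T)$-stable and $k,d\le C\log\log T$. It has at most $T$ examples, with inputs and labels of norm at most one. Moreover, $\lambda\le T$ and $1/T\le\eta\le1/(1+\lambda)$.*
2. *At the training input $\mathbf e_d$, the last output of the limit satisfies $|\bar g_T(\mathbf e_d)_k|\le T^{-c}$.*
3. *As $T\to\infty$, uniformly over widths $\log T\le m\le T^c$,*
$$\mathbb P\big(g_T^{(m)}(\mathbf e_d)_k\ge c\big)\to\tfrac12,\qquad \mathbb P\big(g_T^{(m)}(\mathbf e_d)_k\le-c\big)\to\tfrac12.$$

**Theorem 4.2** (Upper bounds under stable training). *Let $(\mathcal R,\eta)$ be $(B,T)$-stable with $T\ge2$. Let $\Gamma$ be any one of*
$$\text{(a) } T^{CB},\qquad \text{(b) } C(\epsilon,k,B)\,T^{\epsilon}\ \text{ for any }\epsilon>0,\qquad \text{(c) } \exp\big((2B)^{Cn^5}\big).$$
*For $\delta\in(0,1)$, put $\mathcal E_m=\Gamma\sqrt{n(n+\log(2/\delta))/m}$. If $\mathcal E_m\le1$, then with probability at least $1-\delta$,*
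$$\max_{t\le T}\sup_{|\xi|\le1}|g_t^{(m)}(\xi)-\bar g_t(\xi)|\le\max_{t\le T}|W_t-\bar W_t|\le\mathcal E_m.$$

*Remark 4.3* (Sharpness). Take $m=\lfloor T^c\rfloor$ and $\delta=1/2$ in Theorem 4.1. Any valid factor for that problem satisfies
$$\Gamma\ge T^{c/3}\ge\exp(c'e^{c'n}).$$
So (a) cannot be made subpolynomial, the constant in (b) must depend on $k$, and the double exponential in (c) is necessary.

*Remark 4.4* (Cross-entropy). Consider label-smoothed cross-entropy on any finite dataset. The limit stays in a subspace on which the loss is coercive: rows lie in the span of the inputs and, for softmax outputs, columns sum to zero. Choose $B$ to bound the initial sublevel set there. For small $\eta$, Lemma B.1 and induction give $(B,T)$-stability for every $T$. Thus (c) extends the source paper's time-uniform example to all such datasets at small step sizes. Appendix E.4 shows that for *reweighted* cross-entropy with soft labels, the constant cannot be uniform in the dimension.

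## 5 Key Techniques and Proof Sketch

### 5.1 Key Challenges

Two stable runs separate by a factor at most exponential in their lengths $\sum_t|F_t|$, and these lengths are $O(\log T)$. Polynomial amplification therefore needs a bounded trajectory that travels a constant distance, on average, each time $t$ doubles. Convexity restricts such motion, since the whole future of the trajectory must lie on one side of the current gradient hyperplane. Lemma C.2 shows that it is impossible with a fixed number of outputs.

### 5.2 Proof Sketch for the Lower Bound

The predictor has two diagonal blocks.

**The engine** follows a curve that keeps turning into nearly new directions. In Euclidean geometry, its distant future lies almost exactly on the gradient hyperplane. The μP kernel tilts that hyperplane by a cubic term. A delay in the curve makes the tilt favorable by a constant margin, however long the curve is.

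**The amplifier** is driven slowly around a closed loop, while one coordinate $\zeta$ is left almost unobserved by the objective. Because the matrix updates do not commute, each circuit changes $\zeta$. Small values are multiplied by a constant $\mu>1$, and large values are pulled back.

The engine's margin lets us build a convex function with a narrow valley along the combined curve. We realize each of its affine pieces as one domain. In $T$ steps the amplifier completes $\Theta(\log T)$ circuits, which turns an initial fluctuation of order $m^{-1/2}$ into a constant when $m\le T^c$.

## 6 Cross-Width Transfer for Domain Reweighting

**Corollary 6.1.** *For a $(B,T)$-stable problem (2) with inputs and labels of norm at most one, the event in Theorem 4.2 gives*
$$\max_{t\le T}\|\pi(W_t)-\pi(\bar W_t)\|_\infty\le2\lambda(B+2)\mathcal E_m.$$
*In the problem of Theorem 4.1, take a proxy of width in $[\log T,T^c]$ and a target of width at least $T^{C'}$, for a large absolute $C'$. With probability tending to one, their final predictions at $\mathbf e_d$ differ by at least $c/2$.*

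*Proof.* Each $\ell_i$ is $2(B+2)$-Lipschitz on $\{|W|\le B+1\}$, and the softmax is $\lambda$-Lipschitz in the sup norm. For the second claim, apply Theorem 4.2(a) to the target and Theorem 4.1 to the proxy. □

For $d=k=1$, this removes the horizon from the linear case of the source paper's Theorem 6.1 whenever training is stable.

## 7 Conclusion

For two-layer linear μP networks, stability improves the worst-case width requirement from exponential to polynomial in the horizon. With many outputs, it improves it no further.

**Limitations.** The upper and lower exponents are not matched, and neither are the powers of $n$ in the double exponential. The example is a worst-case construction with very small constants. It uses polynomially many domains, polynomially large $\lambda$, and polynomially small inputs apart from the rare input $\mathbf e_d$. We do not know whether polynomial amplification occurs at fixed $\lambda$. The lower bound concerns predictions, not the final domain weights.

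## A Comparison with Prior Work

Table 1: Amplification of the $m^{-1/2}$ error in two-layer linear μP networks.

| Work and setting | Upper bound | Lower bound |
|---|---|---|
| Source paper: bounded limit, square loss | $e^{O(T)}$ | $3^T$, with an unstable step |
| Source paper: one cross-entropy example | $O(1)$ | |
| This work: stable, $B$ a large constant | $T^{O(1)}$ | $T^{\Omega(1)}$ |
| Same, with $k$ fixed | $T^{o(1)}$ | |
| Same, bounds independent of $T$ | $\exp\exp O(n^5)$ | $\exp\exp\Omega(n)$ |

## B Technical Lemmas

Appendices B and C assume conditions 1 and 3 of Definition 3.1. Define $\Theta_0=\Sigma_0^{1/2}$ and $\Theta_{t+1}=\Theta_t(I+\hat F_t)$, so that $\Sigma_t=\Theta_t^\top\Theta_t$. Split the columns as $\Theta=[\Theta^V\ \Theta^U]$. Then $\Theta_t$ is gradient descent with step $\eta$ on
$$f(\Theta)=\mathcal R(\Theta^{V\top}\Theta^U).$$
Put $J=\operatorname{diag}(I_k,-I_d)$, and note that $J\hat F=-\hat FJ$.

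A run is *regular up to $\tau$* if $\|\Sigma_0-I\|\le1/4$ and $|W_t|\le B+1$ for $t\le\tau$. Write $\Lambda(t,u)=\sum_{t\le j<u}|F_j|$, omitting terms with $j>\tau$, and $\Lambda=\Lambda(0,\tau+1)$.

**Lemma B.1** (Descent). *For a regular run and $t\le\tau$, we have $\|\Theta_t\|^2\le7B$, $|W_{t+1}|\le B+2$, and*
$$\tfrac12|F_t|^2\le|\Theta_{t+1}-\Theta_t|^2\le16B|F_t|^2,\qquad \eta\big(f(\Theta_t)-f(\Theta_{t+1})\big)\ge\tfrac12|\Theta_{t+1}-\Theta_t|^2.$$

*Proof.* Use induction on $t$. The matrix $\mathcal C_u=\Theta_uJ\Theta_u^\top$ has increments $(\Theta_{u+1}-\Theta_u)J(\Theta_{u+1}-\Theta_u)^\top$. Hence
$$\|\mathcal C_t-\mathcal C_0\|\le\sum_{u<t}|\Theta_{u+1}-\Theta_u|^2\le2\eta\big(\mathcal R(W_0)-\mathcal R(W_t)\big)\le\tfrac14.\tag{3}$$
The matrix $\mathcal C_0$ has norm at most $5/4$ and has $k$ eigenvalues that are at least $3/4$. Since $\Theta^V_t\Theta_t^{V\top}\succeq\mathcal C_t$, we get $P_t\succeq I/2$.

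The identity $P_t^2=\Theta_t^{V\top}\mathcal C_t\Theta_t^V+W_tW_t^\top$ gives $\|P_t\|\le\frac32+\|W_t\|$, and the same bound holds for $Q_t$. Thus $\|\Theta_t\|^2\le7B$, and both bounds on the step follow.

On the segment from $\Theta_t$ to $\Theta_{t+1}$ we have $\|\Theta\|^2\le8B$, so $\Theta\mapsto W$ is $4\sqrt B$-Lipschitz there. Consequently $|W|\le B+2$ and $\eta\|\nabla^2f\|\le(16B+1)/(100B)\le1$ on the segment. Taylor's inequality gives the descent bound. □

**Lemma B.2** (Length controls separation). *Two runs regular up to $\tau$, of lengths $\Lambda$ and $\bar\Lambda$, satisfy*
$$|W_t-\bar W_t|\le4\sqrt B\,e^{\Lambda+\bar\Lambda}|\Theta_0-\bar\Theta_0|\qquad(t\le\tau+1).$$

*Proof.* At a fixed time put $D=\Theta-\bar\Theta$, $G=\nabla\mathcal R(W)$ and $\bar G=\nabla\mathcal R(\bar W)$. Expansion gives
$$\langle\nabla f(\Theta)-\nabla f(\bar\Theta),D\rangle=\langle G-\bar G,W-\bar W\rangle+\langle G+\bar G,D^{V\top}D^U\rangle,$$
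$$|\nabla f(\Theta)-\nabla f(\bar\Theta)|^2\le28B|G-\bar G|^2+2|\bar G|^2|D|^2.$$
Convexity and condition 3 give $\langle G-\bar G,W-\bar W\rangle\ge100B\eta|G-\bar G|^2$. Therefore
$$|D_{t+1}|^2\le\big(1+|F_t|+|\bar F_t|+2|\bar F_t|^2\big)|D_t|^2\le e^{2|F_t|+2|\bar F_t|}|D_t|^2.$$
Iterate, and use the Lipschitz bound on $\Theta\mapsto W$. □

## C Proof of the Upper Bounds

Fix a run that is regular up to some $\tau<T$. A run with $F_t=0$ stops moving, so we may assume that every $F_t\ne0$. Put $r_t=\eta(\mathcal R(W_t)-\mathcal R(W_{\tau+1}))$ for $t\le\tau$, and $r_t=0$ afterwards. Lemma B.1 and convexity give
$$r_t-r_{t+1}\ge\tfrac14|F_t|^2,\qquad r_t-r_u\le\langle F_t,W_u-W_t\rangle\le5B|F_t|\qquad(t<u\le\tau+1).\tag{4}$$

**Lemma C.1** (Any dimension). *For $t\ge1$, $\Lambda(t,2t)\le20B$. Hence $\Lambda\le1+20B\log_2(2T)$.*

*Proof.* By (4), $r_t-r_{t+1}\ge r_t^2/(100B^2)$, so $r_t\le100B^2/t$. Cauchy–Schwarz gives $\Lambda(t,2t)^2\le4tr_t\le400B^2$. □

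**Lemma C.2** (Fixed number of outputs). *For $\epsilon\in(0,1)$, $\Lambda\le CB\epsilon\log T+C(\epsilon,k,B)$.*

*Proof.* **A telescoping sum.** Let $N$ be an orthogonal projection on $\mathbb R^d$. The increments of $\operatorname{tr}P_t$ and $\operatorname{tr}(NQ_t)$ are $2\langle F_t,W_t\rangle$ and $2\langle F_t,W_tN\rangle$, each up to an error at most $|\Theta_{t+1}-\Theta_t|^2$. By (3),
$$\Big|\sum_{t\le\tau}\langle F_t,W_t(I-N)\rangle\Big|\le CB(k+\operatorname{rank}N).\tag{5}$$

**Choice of projection.** We use an energy increment, as in proofs of regularity lemmas. Give time $t$ the weight $|F_t|$, and define a refinement $N\mapsto N^+$ as follows.

Partition the times into at most $M=(9B/\epsilon)^{k\operatorname{rank}N}$ classes, on each of which $W_tN$ has diameter at most $\epsilon$. Put $\theta=\epsilon/M$. Cut each class, in time order, into groups of weight in $[\theta\Lambda,2\theta\Lambda]$ and a remainder of weight below $\theta\Lambda$. Choose a representative time $u$ in each of the at most $1/\theta$ groups. Let $N^+$ project onto the span of the range of $N$ and the rows of all these $W_u$.

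Starting from $N=0$, refine $\lceil\epsilon^{-2}\rceil$ times. All ranks and all values of $1/\theta$ are bounded in terms of $\epsilon,k,B$. We may therefore assume $\theta\Lambda>20B$ throughout, since otherwise the lemma holds. This also guarantees that the groups can be formed. The increments $N^+-N$ are mutually orthogonal, so Cauchy–Schwarz shows that one of them satisfies
$$\sum_t|F_t(N^+-N)|\le\epsilon\Lambda.$$
Fix that refinement.

**Summation.** Suppose that the group of $t$ has two successors in its class, and let $u$ represent the second. Then $\Lambda(t,u)>20B$, so $u>2t$. Since $W_u=W_uN^+$, (4) gives
$$r_t-r_{2t}\le\langle F_t,(W_u-W_t)N\rangle+\langle F_t(N^+-N),W_u\rangle-\langle F_t,W_t(I-N)\rangle.$$
The other times have total weight at most $5\epsilon\Lambda$, and for them we use $r_t\le5B|F_t|$. Summing and applying (5),
$$\sum_t(r_t-r_{2t})\le CB\epsilon\Lambda+C(\epsilon,k,B).$$
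Each difference $r_u-r_{u+1}$ occurs at least $u/2$ times on the left. That side is therefore at least
$$\tfrac18\sum_{1\le u\le\tau}u|F_u|^2\ge\frac{(\Lambda-1)^2}{8\log(eT)}.$$
Solving the quadratic inequality proves the lemma. □

**Lemma C.3** (Fixed dimension). $\Lambda\le(2B)^{Cn^5}$.

*Proof.* Regard $x_t=\Theta_t$ as a point of $\mathbb R^{n^2}$. Convexity of $\mathcal R$ gives
$$f(z)\ge f(x_t)+\langle\nabla f(x_t),z-x_t\rangle-\tfrac12|\nabla\mathcal R(W_t)|\,|z-x_t|^2.$$
Together with the descent bound, this yields $|x_{t+1}-x_b|^2\le(1+|F_t|)|x_t-x_b|^2$ for $b>t$. Hence, if $j\le a\le b$ and $\Lambda(j,a)\le1$,
$$|x_a-x_b|\le2|x_j-x_b|,\quad |x_j-x_a|\le3|x_j-x_b|,\quad \langle x_a-x_j,x_b-x_j\rangle\ge-\Lambda(j,a)|x_b-x_j|^2.\tag{6}$$
Let $\rho=(2n^2+2)^{-1/2}$, and let $\mathcal N$ be a $\rho/2$-net of the unit sphere with at most $(5/\rho)^{n^2}$ points. Put $H=24|\mathcal N|/\rho$ and $\Lambda_0=\rho^2/(4\sqrt BH)$.

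**Short arcs.** We claim that $\Lambda(t,u)\le\Lambda_0$ implies $\Lambda(t,u)\le H|x_t-x_u|$. Use induction on $u-t$, and fix $j\in[t,u)$.

For $j<a<b\le u$, we have $\Lambda(j,a)\le H|x_a-x_j|$ and $|x_b-x_j|\le4\sqrt B\Lambda_0$. By (6), the unit vectors in the directions $x_a-x_j$, $j<a\le u$, have pairwise inner products at least $-\rho^2$. By Carathéodory's theorem, every point of their convex hull has squared norm at least $(n^2+1)^{-1}-\rho^2=\rho^2$. Take $v\in\mathcal N$ nearest to the direction of the point of least norm. Then
$$\langle v,x_a-x_j\rangle\ge\tfrac\rho2|x_a-x_j|\ge\tfrac\rho6|x_{j+1}-x_j|\ge\tfrac\rho{12}|F_j|\qquad(j<a\le u).$$
Every term of $\sum_{v\in\mathcal N}\min_{j\le a\le u}\langle v,x_a\rangle$ is nondecreasing in $j$, so this sum gains at least $\rho|F_j|/12$ at step $j$. By (6), its total gain is at most $2|\mathcal N||x_t-x_u|$. The claim follows.

**Packing.** The run contains at least $\Lambda/2-1$ disjoint stretches of length at least one. Each contains a single step of length at least $\Lambda_0/2$, or an arc of length in $[\Lambda_0/2,\Lambda_0]$. In either case, the endpoints of that step or arc are at distance at least $\Lambda_0/(2H)$. By (6), the left endpoints are $\Lambda_0/(6H)$-separated. They lie in a ball of radius $\sqrt{7Bn}$, so there are at most $(C\sqrt{Bn}\,H/\Lambda_0)^{n^2}\le(2B)^{Cn^5}$ of them. □

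*Proof of Theorem 4.2.* Let $\Lambda_*$ be one of the three bounds on $\Lambda$, and put $\Gamma=C\sqrt Be^{2\Lambda_*}$. After rescaling $\epsilon$, this is at most the stated value.

With $h=n\log9+\log(2/\delta)$, the standard Gaussian covariance bound gives $\|\Sigma_0-I\|\le4(\sqrt{h/m}+h/m)$ with probability at least $1-\delta$; see equation (10) of the source paper. On this event,
$$4\sqrt Be^{2\Lambda_*}|\Sigma_0-I|\le\mathcal E_m\le1.$$
Also $|\Sigma_0^{1/2}-I|\le|\Sigma_0-I|$. If the finite-width run is regular up to $\tau<T$, Lemma B.2 gives $|W_{\tau+1}-\bar W_{\tau+1}|\le\mathcal E_m$, so it is regular up to $\tau+1$. Induction completes the proof. □

## D The Engine and the Amplifier

For a symmetric matrix $\Sigma$ with blocks as in (1), write $W(\Sigma)$ for its upper right block and define
$$\mathcal K_\Sigma F=PF+FQ=W(\hat F\Sigma+\Sigma\hat F).$$
The positive definite solutions of $\Sigma J\Sigma=J$ are exactly the matrices
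$$\Sigma(W)=\begin{pmatrix}\sqrt{I+WW^\top}&W\\W^\top&\sqrt{I+W^\top W}\end{pmatrix}.$$
Put $\mathcal K_W=\mathcal K_{\Sigma(W)}\succeq2$. Since $e^{\hat F}Je^{\hat F}=J$, this family is preserved by $\Sigma\mapsto e^{\hat F}\Sigma e^{\hat F}$. Thus, along any curve,
$$\Sigma(W)'=\hat F\Sigma(W)+\Sigma(W)\hat F,\qquad F=\mathcal K_W^{-1}W'.\tag{7}$$
On bounded sets, $W\mapsto\Sigma(W)$ is Lipschitz in operator norm, uniformly in the dimension.

**Lemma D.1** (Engine). *For every $S\ge2$, there are $k_0\le C\log S$ and a smooth curve $E:[-1,2S]\to\mathbb R^{k_0\times k_0}$ with $E(0)=0$, with $|E|,|E'|,|E''|\le C$, and with*
$$\psi(s,s'):=\langle\mathcal K_{E(s)}^{-1}E'(s),E(s')-E(s)\rangle\ge c\min(1,s'-s)\qquad(s<s').\tag{8}$$

*Proof.* **Step 1: construction.** Let $\phi_0(u)=e^{-u^2/2}$, and let $\epsilon$ be a small constant, chosen last. Draw $l=\lceil C_\epsilon\log S\rceil$ independent standard normal frequencies $\vartheta_j$, and put
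$$x(s)=l^{-1/2}(\cos\vartheta_js,\ \sin\vartheta_js)_{j\le l}.$$
Then $\langle x(s),x(s')\rangle=\phi(s'-s)$, where $\phi(u)=l^{-1}\sum_j\cos\vartheta_ju$. With positive probability,
$$l^{-1}\sum\vartheta_j^4\le12,\qquad l^{-1}\sum\vartheta_j^2\ge\tfrac12,\qquad |\phi-\phi_0|+|\phi'-\phi_0'|\le\epsilon\ \text{ on }[-3S,3S].$$
The first two bounds follow from the Markov and Chebyshev inequalities. For the third, apply sub-Gaussian tails on a grid of mesh $c\epsilon$, and interpolate using the first bound. Fix such frequencies.

Adjoin a unit vector $v$ orthogonal to every $x(s)$, and put $z(s)=x(s-1)$. Let $\chi$ be smooth, zero for $s\le0$, and one for $s\ge1$. For a large constant $w$ and a small constant $\rho$, define
$$X=vx^\top+xv^\top+zz^\top,\qquad A=w(1-e^{-s})vv^\top+\chi X,\qquad E=\rho A.$$
The derivative bounds hold. Also $|A'|\ge c$: use the $vv^\top$ component for $s\le1$, and $|x'|^2\ge1/2$ for $s\ge1$.

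Write $u=\min(1,s'-s)$. Expanding the square roots in $\mathcal K_E$ gives
$$\psi=\tfrac{\rho^2}2\psi_0+\tfrac{\rho^4}4\psi_1+O(\rho^6u),\tag{9}$$
$$\psi_0=\langle A'(s),A(s')-A(s)\rangle,\qquad \psi_1=-\operatorname{tr}\big[A(s)^2A'(s)(A(s')-A(s))\big].$$
Both $\psi_0$ and $\psi_1$ are polynomials, with bounded coefficients, in finitely many values of $\phi$ and $\phi'$. Let $\psi_0^*,\psi_1^*$ be their values when $\phi$ is replaced by $\phi_0$. These correspond to the same construction in Gaussian $L^2$ space. In particular, $|\psi_1^*|\le Cu$.

**Step 2: the Euclidean term.** We have
$$\psi_0^*=w^2e^{-s}(e^{-s}-e^{-s'})+\langle(\chi X)'(s),(\chi X)(s')-(\chi X)(s)\rangle.$$
For $s\le1$, the second term is at least $-Cu$, with $C$ independent of $w$. Fix $w$ so that the first term dominates it. For $s\ge1$, the second term equals $-(2\phi_0+\phi_0^2)'(s'-s)>0$. So $\psi_0^*\ge0$ everywhere. Moreover, for each $s_1$,
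$$\psi_0^*\ge c(s_1)u\qquad\text{if }s\le s_1\text{ or }s'-s\le s_1.$$

**Step 3: the cubic term.** Let both $s$ and $s'-s$ tend to infinity. The inner products among $v,x(s),z(s)$ do not depend on $s$, so $\operatorname{tr}(A^3A')=\frac14(\operatorname{tr}A^4)'\to0$. Correlations between the two times vanish, so only the component $wvv^\top$ of $A(s')$ contributes. In the limit,
$$A'v=x',\qquad A^2v=(w^2+1)v+wx+\phi_0(1)z.$$
Since $x'$ is orthogonal to $v$ and $x$,
$$\psi_1^*\to-w\langle A^2v,A'v\rangle=-w\phi_0(1)\phi_0'(1)=w/e>0.$$

**Step 4: choice of constants.** Fix $s_1$ such that $\psi_1^*\ge w/3$ whenever $s\ge s_1$ and $s'-s\ge s_1$. By Step 2, for all small $\rho$,
$$\tfrac{\rho^2}2\psi_0^*+\tfrac{\rho^4}4\psi_1^*\ge c\rho^4u.$$
Fix $\rho$ so that the remainder in (9) is at most half of this bound. For $s'-s$ below a small constant $u_0$, (8) follows directly from $\langle\mathcal K_E^{-1}E',E'\rangle\ge c$ and $|E''|\le C$. For $s'-s\ge u_0$, it follows by choosing $\epsilon$ small. □

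For the amplifier, put
$$\Delta=\operatorname{diag}(1,-1,2,-2)\oplus(0\ \ 1)\in\mathbb R^{5\times6},$$
and let $\Pi$ project onto $\Delta^\perp$. Given a positive definite $Y\in\mathbb R^{11\times11}$ and $v\in\Delta^\perp$, there is a unique $F\in\Delta^\perp$ with $\Pi\mathcal K_YF=v$. Define $H(Y)v=\hat FY+Y\hat F$. This is linear in $v$ and smooth in $Y$.

**Lemma D.2** (Amplifier). *There is a smooth $1$-periodic curve $L$ in $\Delta^\perp$, vanishing near the integers and with $L_{56}=0$, such that the equation*
$$Y'(\sigma)=H(Y(\sigma))L'(\sigma),\qquad0\le\sigma\le1,\tag{10}$$
*has the following properties.*

1. *For $|\zeta|\le3$, the solution from $\Sigma(\zeta\Delta)$ is $\Sigma(L(\sigma)+\zeta(\sigma)\Delta)$, where $|\zeta(\sigma)-\zeta|\le|\zeta|/4$.*
2. *The return map $\mathsf h:\zeta\mapsto\zeta(1)$ is smooth, odd and increasing, with $\mu:=\mathsf h'(0)>1$ and $\mathsf h(2)<2$.*
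3. *The time-one map $\Psi$ fixes $I$. Its derivative there is $D\mapsto D+\varphi(D)\hat\Delta$, where $\varphi$ is linear and $\varphi(\hat\Delta)=\mu-1$.*

*Proof.* Take $L=\operatorname{diag}(a_1,a_1,a_2,a_2)\oplus(b\ \ 0)$ and $W=L+\zeta\Delta$. By (7), $\Sigma(W)$ solves (10) if $\langle\mathcal K_W^{-1}W',\Delta\rangle=0$.

For a scalar block $w$, we have $\mathcal K_w^{-1}w'=\frac12(\operatorname{arsinh}w)'$. For the row $w=(b\ \ \zeta)$, direct substitution gives
$$\mathcal K_w^{-1}w'=\beta w'+\tfrac12\beta'w,\qquad \beta=\big(1+\sqrt{1+b^2+\zeta^2}\big)^{-1}.$$
Write $\beta=\beta_0(\zeta)-\beta_1(\zeta)b^2+O(b^4)$, where $\beta_1>0$. The equation for $\zeta$ becomes
$$d\Omega=\tfrac12(\beta_0-\beta)\,d\zeta,\tag{11}$$
$$\Omega=\sum_{j=1}^2\frac j2\big[\operatorname{arsinh}(j\zeta+a_j)+\operatorname{arsinh}(j\zeta-a_j)\big]+\frac{\beta\zeta}2+\frac12\int_0^\zeta\beta_0.$$
Let $\Omega_\zeta$ denote $\partial_\zeta\Omega$ at $L=0$. It equals $\langle\mathcal K_{\zeta\Delta}^{-1}\Delta,\Delta\rangle>0$.

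Choose a smooth planar loop $(a,b)$, resting at the origin near its endpoints, with $\oint b^2\,d(a^2)=1$. Scale it by $\varsigma$. Run it in the $(a_2,b)$-plane, and then backwards in the $(a_1,b)$-plane.

The resulting equation is smooth in $\varsigma^2$, odd in $\zeta$, and trivial at $\varsigma=0$. Thus $\zeta(\sigma)=\zeta\,(1+O(\varsigma^2))$, which proves part 1 for small $\varsigma$. As a one-dimensional flow map, $\mathsf h$ is increasing. To leading order,
$$\Omega_\zeta\,d\zeta=\sum_{j=1}^2\frac{j^2\zeta}{2(1+j^2\zeta^2)^{3/2}}\,d(a_j^2)+\frac{\beta_1\zeta}2\,d(b^2).$$
Insert this into (11) and integrate, using $\oint b^2\,d(b^2)=0$:
$$\mathsf h(\zeta)-\zeta=\varsigma^4\,\frac{\beta_1\zeta}{4\Omega_\zeta^2}\left[\frac4{(1+4\zeta^2)^{3/2}}-\frac1{(1+\zeta^2)^{3/2}}\right]+O(\varsigma^6|\zeta|).$$
The bracket equals $3$ at $\zeta=0$, and $4\cdot17^{-3/2}-5^{-3/2}<0$ at $\zeta=2$. Fixing a small $\varsigma$ proves part 2.

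For part 3, write $\Psi(Y)=M(Y)^\top YM(Y)$, where $M(Y)$ is the time-one value of the solution of $M'=M\hat F$, $M(0)=I$. Then $M^\top JM=J$.

When $Y=I$, we have $\zeta\equiv0$. The forces are then diagonal, so the matrices $\hat F$ commute, and they integrate to zero. Hence $M(I)=I$. A first variation $\dot M$ at $I$ satisfies $\dot M^\top J+J\dot M=0$, so $\dot M+\dot M^\top$ has zero diagonal blocks. Since $\Psi$ preserves $\Pi W(Y)$, this matrix is a multiple of $\hat\Delta$. This gives the form of the derivative. Differentiating $\Psi(\Sigma(\zeta\Delta))=\Sigma(\mathsf h(\zeta)\Delta)$ at zero gives $\varphi(\hat\Delta)=\mu-1$. □

## E Proof of the Lower Bound

Constants are fixed in this order: a small $r$, a large $\alpha$, small $\kappa$ and $\upsilon$, and a large $C_0$. Constants in the estimates below do not depend on $C_0$. Given $T$, define $S$ and $\varepsilon$ by
$$\varepsilon=e^{-C_0S},\qquad T=\varepsilon^{-8}e^{\alpha S}.$$
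Terms $o(1)$ tend to zero as $S\to\infty$, uniformly in time.

### E.1 The Dataset

Take $k=k_0+5$ and $d=k_0+6$. Identify $\Delta$ with $0\oplus\Delta$, and let $\mathcal V=\mathbb R^{k_0\times k_0}\oplus\Delta^\perp$, a space of block-diagonal matrices. Define
$$\gamma(s)=E(s)\oplus L(\upsilon s),\qquad \theta(s)=\langle\mathcal K_E^{-1}E',E'\rangle^{-1},\qquad p(s)=\theta\,\mathcal K_E^{-1}E'\oplus0.$$
Uniformly in $\upsilon\le1$, the quantities $\gamma,\gamma',\gamma'',p,p'$ are bounded, and $\theta\asymp|\gamma'|\asymp1$. Moreover,
$$\langle p,\gamma'\rangle=1,\qquad \langle p(\sigma),\gamma(s)-\gamma(\sigma)\rangle\ge c\min(1,s-\sigma)\quad(s>\sigma),\tag{12}$$
$$\mathcal K_{\gamma+\zeta\Delta}\,p=\theta\gamma'+O(\upsilon),\qquad 2\preceq\mathcal K_{\gamma+\zeta\Delta}\preceq C\quad(|\zeta|\le3).\tag{13}$$
For $\sigma\in[-1,2S]$ and $\nu\in\mathcal V$ with $\nu\perp\gamma'(\sigma)$ and $|\nu|\le r$, define the affine function
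$$h_{\sigma,\nu}(W)=e^{-\alpha\sigma}\Big[\frac1\alpha-\langle p(\sigma)-\nu,\ W-\gamma(\sigma)\rangle\Big].$$

**Lemma E.1** (Supporting functions). *For small $r$ and large $\alpha$,*
$$e^{\alpha s}h_{\sigma,\nu}(\gamma(s))\le\frac1\alpha-c\max(1,e^{\alpha(s-\sigma)})\min(1,|s-\sigma|)^2.$$

*Proof.* Put $u=s-\sigma$ and $\psi=\langle p(\sigma)-\nu,\gamma(s)-\gamma(\sigma)\rangle$. The claim is equivalent to
$$\psi-\frac{1-e^{-\alpha u}}\alpha\ge c\max(1,e^{-\alpha u})\min(1,u^2).\tag{14}$$
Taylor's formula gives $\psi\ge u-C_1u^2$ with $C_1\ge1$. So the left side of (14) is at least $\Phi-C_1u^2$, where $\Phi=(e^{-\alpha u}-1+\alpha u)/\alpha$.

Take $\alpha\ge6C_1$ and $u_1=1/(6C_1)$. We have $\Phi\ge\alpha u^2/2$ for $u\le0$, and $\Phi\ge\min(\alpha u^2,u)/3$ for $u\ge0$. Thus $\Phi-C_1u^2\ge\Phi/2$ for all $u\le u_1$, which gives (14) in this range.

For $u\ge u_1$ and small $r$, (12) gives $\psi\ge cu_1$ with $c$ independent of $\alpha$. Choose $\alpha$ so that this is at least $2/\alpha$. □

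Take $\sigma$ in a grid of mesh $\varepsilon^2$. For each $\sigma$, take $\nu$ in a $\kappa r$-net of its allowed ball. Enumerate the resulting functions as $h_i(W)=b_i+\langle Z_i,W\rangle$. Then $Z_i\in\mathcal V$ and $|b_i|,|Z_i|\le C$. Since $n=O(\log S)$, their number satisfies
$$K\le CS\varepsilon^{-2}(3/\kappa)^{n^2}\le\varepsilon^{-3}.$$

For a small constant $c_1$, consider the $d+1$ examples
$$(c_1\varepsilon^2\mathbf e_j,\ -c_1Z_i\mathbf e_j)\quad(j\le d),\qquad (0,y_i)\quad\text{with }|y_i|^2=\tfrac12-c_1^2|Z_i|^2+2c_1^2\varepsilon^2b_i.$$
All norms are at most one. The square losses sum to $\frac12+2c_1^2\varepsilon^2h_i(W)+c_1^2\varepsilon^4|W|^2$.

Let domain $i$ consist of $\lceil\varepsilon^{-4}\rceil$ copies of each of these examples and one copy of $(\mathbf e_d,0)$. Then
$$\ell_i=\text{const}+\varkappa\,(h_i+\mathcal A),\qquad\varkappa\asymp\varepsilon^2/d.$$
The convex quadratic $\mathcal A$ is common to all domains, with $\|\nabla\mathcal A(W)\|\le C\varepsilon^2\|W\|$ and $\|\nabla^2\mathcal A\|\le C\varepsilon^2$.

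Set $\lambda=\varepsilon^{-3}/\varkappa$ and $\eta=\varepsilon^8/\varkappa$. Then $\pi_i\propto\exp(\varepsilon^{-3}h_i)$. Write $\mathbb E_\pi$ for the average over domains with weights $\pi(W_t)$. Since $\varepsilon^3\log(2K)\le\varepsilon^2$,
$$F_t^0:=-\varepsilon^8\,\mathbb E_\pi Z_i\in\mathcal V,\qquad \|F_t-F_t^0\|\le C\varepsilon^{10}\|W_t\|,\qquad \mathbb E_\pi h_i(W_t)\ge\max_ih_i(W_t)-\varepsilon^2.\tag{15}$$
For large $T$, the bounds on $k,d,\lambda,\eta$ and the number of examples in Theorem 4.1 hold. On any fixed ball, $\eta|\nabla\mathcal R|=O(\varepsilon^8)$ and $\eta\|\nabla^2\mathcal R\|=O(\varepsilon^5)$. To prove stability, it remains only to bound $\bar W_t$.

### E.2 Gradient Descent Follows the Curve

Consider any run of (1) with $\omega:=|\Sigma_0-I|\le S^{-1/4}$. This includes the infinite-width run.

By (12), $|\gamma(s)-\gamma(\sigma)|\ge c\min(1,|s-\sigma|)$. As $\gamma''$ is bounded, nearest-point projection onto $\gamma$ is unique in a tube of constant radius, away from the endpoints. Inside this tube, write the block-diagonal part of $W_t$ as
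$$\gamma(s_t)+q_t+\zeta_t\Delta,\qquad q_t\in\mathcal V,\quad q_t\perp\gamma'(s_t).$$
The coordinate $s$ has gradient $\gamma'/(|\gamma'|^2-\langle q,\gamma''\rangle)$. Initially $|q_0|\le\omega$ and $|s_0|+|\zeta_0|\le C\omega$.

**Lemma E.2** (Tracking). *As long as $t\le T$ and $|\zeta_u|\le3$ for all $u\le t$, the following hold.*

1. $|q_t|\le\max(\omega,\varepsilon)$ *and* $\|\Sigma_t-\Sigma(\gamma(s_t)+\zeta_t\Delta)\|\le C(\omega+\varepsilon)$.
2. $s_{t+1}-s_t\asymp|F_t|\asymp\varepsilon^8e^{-\alpha s_t}$.
3. *If $|q_t|\ge\varepsilon/2$, then $|q_{t+1}|\le|q_t|-c|F_t|$. Otherwise $|q_{t+1}|\le\varepsilon$.*

*Proof.* Use induction on $t$. Part 3 at earlier times bounds $|q_t|$. Part 2 at earlier times gives
$$e^{\alpha s_t}\asymp1+\varepsilon^8t,\qquad s_t\le S+C,\qquad\sum_{u<t}|F_u|\le CS.\tag{16}$$

**Step 1: the covariance.** Let $M=e^{\hat F_0^0}\cdots e^{\hat F_{t-1}^0}$. Each factor differs from $I+\hat F_u$ by at most $C\varepsilon^{10}$. Telescoping the products gives, for large $C_0$,
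$$\|\Sigma_t-M^\top\Sigma_0M\|\le e^{CS}T\varepsilon^{10}\le\varepsilon.$$
We have $M^\top M=\Sigma(\tilde W)$ for a block-diagonal $\tilde W$. Hence
$$\|\Sigma_t-\Sigma(\tilde W)\|\le\omega(1+2\|\tilde W\|)+\varepsilon.$$
Taking diagonal blocks does not increase operator norm, so the same bound holds for $\|\tilde W-\gamma(s_t)-q_t-\zeta_t\Delta\|$. Since $\omega=o(1)$, this first gives $\|\tilde W\|\le C$ and then part 1.

**Step 2: the gradient.** Drop the index $t$. For $i=(\sigma,\nu)$, put $w_i=\max(1,e^{\alpha(s-\sigma)})$ and $u_i=\min(1,|s-\sigma|)$. Then
$$e^{\alpha s}Z_i=\nu-p(s)+O(w_iu_i).$$
We have $w_i\le e^\alpha$ when $u_i<1$, and $|q|=o(1)$. So the term $O(w_iu_i|q|)$ can be absorbed in Lemma E.1, giving
$$e^{\alpha s}h_i(W)\le\tfrac1\alpha-\langle p(s),q\rangle+\langle\nu,q\rangle-cw_iu_i^2+C|q|^2.$$
Now choose $\sigma$ nearest to $s$ and $\nu$ nearest to $rq/|q|$, or any $\nu$ if $q=0$. This gives
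$$e^{\alpha s}\max_ih_i(W)\ge\tfrac1\alpha-\langle p(s),q\rangle+(1-\kappa)r|q|-C\varepsilon^2.$$
Put $\bar\nu=\mathbb E_\pi\nu$. Combine these bounds with (15), using $e^{\alpha s}\varepsilon^2\le\varepsilon^{3/2}$:
$$c\,\mathbb E_\pi w_iu_i^2+(1-\kappa)r|q|\le\langle\bar\nu,q\rangle+C|q|^2+C\varepsilon^{3/2}.\tag{17}$$
Thus $\mathbb E_\pi w_iu_i^2=o(1)$. Since $w_iu_i\le w_iu_i^2+e^{\alpha/2}(w_iu_i^2)^{1/2}$, also $\mathbb E_\pi w_iu_i=o(1)$. Therefore
$$F=\varepsilon^8e^{-\alpha s}\big(p(s)-\bar\nu+o(1)\big).$$
If $|q|\ge\varepsilon/2$, then (17) and $|\bar\nu|\le r$ further give
$$\big|\bar\nu-rq/|q|\big|\le r\sqrt{2\kappa}+o(1).$$

**Step 3: the update.** Let $\Pi_{\mathcal V}$ project onto $\mathcal V$, and put $v=\Pi_{\mathcal V}(W_{t+1}-W_t)$. By (1), part 1 and (13),
$$v=\varepsilon^8e^{-\alpha s}\big[\theta\gamma'(s)-\Pi_{\mathcal V}\mathcal K_{\gamma(s)+\zeta\Delta}\,\bar\nu+O(\upsilon)+o(1)\big].$$
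For small $r$ and $\upsilon$, the bracket has inner product at least $c$ with $\gamma'(s)$. This proves part 2.

If $|q|\ge\varepsilon/2$, the inner product of the bracket with $q/|q|$ is at most
$$-2r+Cr\sqrt\kappa+C\upsilon+o(1)\le-r$$
for small $\kappa$ and $\upsilon$. Let $v^\perp$ be the part of $v$ orthogonal to $\gamma'(s)$. Comparing with the point $\gamma(s+\langle v,\gamma'\rangle/|\gamma'|^2)$ gives
$$|q_{t+1}|\le|q+v^\perp|+C|v|^2\le|q|+\langle v,q/|q|\rangle+C|v|^2/\varepsilon.$$
Since $|v|=O(\varepsilon^8)$, both cases of part 3 follow. □

### E.3 Amplification

Let $Y_t$ be the principal submatrix of $\Sigma_t$ for the last five outputs and the last six inputs. Put $z_t=\Pi W(Y_t)=L(\upsilon s_t)+O(|q_t|)$. While Lemma E.2 applies, $Y_t$ stays in a fixed compact set of positive definite matrices. Since $F_t^0\in\mathcal V$, equations (1) and (15) give
$$Y_{t+1}-Y_t=H(Y_t)(z_{t+1}-z_t)+O(\varepsilon|F_t|).\tag{18}$$
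Let $t_0$ be the first time with $|q_t|\le\varepsilon$. For $j\ge1$, let $t_j$ be the first time with $\upsilon s_t\ge j$. Put $D_j=Y_{t_j}-I$.

**Entering the valley.** Part 3 of Lemma E.2 gives $\sum_{t<t_0}|F_t|\le C\omega$. During this phase, $s_t$, $\zeta_t$ and $Y_t-I$ are $O(\omega)$. In particular, $t_0<T$ by (16), and $L(\upsilon s_{t_0})=0$. Summing (18),
$$D_0=Y_0-I-H(I)z_0+O(\omega^2+\varepsilon).\tag{19}$$
From $t_0$ onwards, $|q_t|\le\varepsilon$.

**One circuit.** Suppose that $|\zeta_{t_j}|\le2$. By Lemma E.2,
$$Y_{t_j}=\Sigma(\zeta_{t_j}\Delta)+O(\omega+\varepsilon).\tag{20}$$
So the solution of (10) from $Y_{t_j}$ exists and is within $o(1)$ of the solution in Lemma D.2.

During the circuit, $\sum|F_u|$ and $\sum|Y_{u+1}-Y_u|$ are $O(1)$. Summation by parts therefore lets us replace $z_u$ by $L(\upsilon s_u)$ in every partial sum of (18):
$$Y_t=Y_{t_j}+\sum_{t_j\le u<t}H(Y_u)\big(L(\upsilon s_{u+1})-L(\upsilon s_u)\big)+O(\varepsilon).$$
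The exact solution satisfies the same relation. By Grönwall's inequality, $Y_t$ stays within $C\varepsilon$ of it. Hence
$$I+D_{j+1}=\Psi(I+D_j)+O(\varepsilon),\qquad\zeta_{t_{j+1}}=\mathsf h(\zeta_{t_j})+o(1),\tag{21}$$
and $|\zeta_t-\zeta_{t_j}|\le|\zeta_{t_j}|/4+o(1)$ throughout the circuit.

As $\mathsf h(2)<2$, induction gives $|\zeta_{t_j}|\le2$ and $|\zeta_t|\le\frac52+o(1)$. Single steps are $o(1)$, so Lemma E.2 applies up to time $T$. By (16), the run completes $\upsilon S+O(1)$ circuits.

Fix a small constant $\zeta_*>0$, so that $\mathsf h(\zeta_*)>\zeta_*$. By (21) and monotonicity of $\mathsf h$,
$$\pm\zeta_{t_j}\ge\zeta_*\ \text{ for some }t_j\le T\quad\Longrightarrow\quad\pm\zeta_T\ge\zeta_*/2.\tag{22}$$
Since $L_{56}=0$ and $\Delta_{56}=1$, the prediction in Theorem 4.1 equals $\zeta_T+O(\varepsilon)$.

*Proof of Theorem 4.1.* **Infinite width.** Here $\omega=0$ and $D_0=0$. Lemma E.2 gives
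$$|\bar W_t|\le|\gamma(s_t)|+3|\Delta|+C\sqrt n\,\varepsilon\le B$$
for an absolute constant $B$. This completes the proof of stability. By (21), $|D_{j+1}|\le C|D_j|+C\varepsilon$ while $D_j$ is small. Hence $|D_j|\le e^{CS}\varepsilon\le\sqrt\varepsilon$ for every circuit, and $|\bar\zeta_T|\le C\sqrt\varepsilon$. This proves part 2.

**Finite width.** Let $S\le m\le e^{c_2S}$, for a small constant $c_2$. Then $\varepsilon\le1/m$. Since $\mathbb E\omega^2=n(n+1)/m$ and $n=O(\log S)$, we have $\omega\le m^{-0.4}$ with probability $1-o(1)$. Work on this event.

Put $\varphi_j=\varphi(D_j)$. By (19),
$$\varphi_0=\varphi^\circ(Y_0-I)+O(m^{-0.8}),\qquad \varphi^\circ(D):=\varphi\big(D-H(I)\Pi W(D)\big).$$
The functional $\varphi^\circ$ does not depend on $T$, and it is nonzero because $\varphi^\circ(\hat\Delta)=\mu-1$. The matrix $Y_0$ is the empirical covariance of $m$ standard Gaussian vectors in $\mathbb R^{11}$. By the central limit theorem, $\sqrt m\,\varphi^\circ(Y_0-I)$ tends to a nondegenerate centered Gaussian. So each of the events $\varphi_0\ge m^{-0.6}$ and $\varphi_0\le-m^{-0.6}$ has probability $\frac12+o(1)$, uniformly in $m$. Assume that one of them occurs.

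When $|\zeta_{t_j}|\le2\zeta_*$, equation (20) gives $D_j=\zeta_{t_j}\hat\Delta+O(\zeta_{t_j}^2+m^{-0.4})$. For small $\zeta_*$, it follows that
$$\varphi_j=(\mu-1)\zeta_{t_j}+O(\zeta_{t_j}^2+m^{-0.4}),\qquad|D_j|\le C(|\varphi_j|+m^{-0.4}).\tag{23}$$
By (21) and part 3 of Lemma D.2,
$$\varphi_{j+1}=\mu\varphi_j+O(\varphi_j^2+m^{-0.8}).$$
With $\zeta_*$ small enough, induction gives $\varphi_{j+1}/\varphi_j\ge(1+\mu)/2$ as long as $|\zeta_{t_j}|\le\zeta_*$.

This cannot continue for $\upsilon S/2$ circuits, since $m^{-0.6}\big(\frac{1+\mu}2\big)^{\upsilon S/2}\to\infty$ for small $c_2$. At the first $j$ with $|\zeta_{t_j}|>\zeta_*$, we still have $|\zeta_{t_j}|\le2\zeta_*$. By (23), $\zeta_{t_j}$ then has the sign of $\varphi_j$, which is the sign of $\varphi_0$. Now (22) gives part 3.

Finally, $\log T=(8C_0+\alpha)S$, so the range $S\le m\le e^{c_2S}$ contains $[\log T,T^c]$ for small $c$. □

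### E.4 Reweighted Cross-Entropy

The same stable example can be realized with soft-label cross-entropy in (2), if the number of domains is unrestricted.

Use $k+1$ classes, and identify $\mathbb R^k$ isometrically with the vectors whose coordinates sum to zero. Cross-entropy depends only on this component of the logits. By rotation invariance, that component is a $k$-output network with standard Gaussian initialization.

Give domain $i$ the inputs $\varepsilon^3\mathbf e_j$ with labels $(\mathbf 1-c_1Z_i\mathbf e_j)/(k+1)$, for $j\le d$. Its loss is
$$\varkappa\big(\langle Z_i,W\rangle+\mathcal A(W)\big),\qquad\varkappa=\frac{c_1\varepsilon^3}{d(k+1)}.$$
Here $\mathcal A$ is convex and common to all domains, with $\nabla\mathcal A(0)=0$ and $\|\nabla^2\mathcal A\|\le Ck\varepsilon^3$.

Take $\lambda=\varepsilon^{-3}/\varkappa$ and $\eta=\varepsilon^8/\varkappa$. Repeat domain $i$ exactly $\lceil\exp(\varepsilon^{-3}(b_i-\min_lb_l))\rceil$ times. This supplies the intercepts $b_i$, up to a common shift and an error of at most $\varepsilon^3\log2$. Thus (15) and the step-size bounds hold again. Sections E.2 and E.3 use the data only through (15). Stability and parts 2 and 3 of Theorem 4.1 follow, for a fixed unit contrast of the logits at the test input $\mathbf e_d$.
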